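# Social Learning with Payoff Externality: How Many Locations Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian agents choose locations in sequence, each seeing a private signal and her predecessor's location. In one state she wants to join her predecessor, and in the other she wants to avoid her. With two locations, social learning is impossible. I show that this depends on the number of locations. With four or more, some equilibrium, possibly mixed, achieves learning if and only if private beliefs are unbounded toward the state in which agents avoid each other. No condition is needed in the other direction, and four cannot be replaced by three. Three locations suffice when private beliefs have a positive continuous density. With three or more, there is also an open set of payoffs, with members arbitrarily close to the original payoff, under which every equilibrium achieves learning for every full-support signal. Finally, with uniform private beliefs and at least five locations, the infimum over equilibria of the asymptotic error constant is 1/4. It would be the same if agents saw the whole history.

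KEYWORDS: Social Learning, Externality, Limited Observability, Finite Memory.
JEL Classification: C72, D83.

## 1 Introduction

An agent who sees her predecessor's action can usually copy it and do as well as the predecessor did. Her own signal then lets her do better, and these improvements add up to social learning. Bandyopadhyay (2013) shows how a payoff externality breaks this argument. Firms choose between a city and a suburb. In state 1 spillovers are positive, and a firm wants to *stay* where the previous firm located. In state 0 they are negative, and it wants to *move*. A firm's opinion is revealed by whether it moved, but its successor sees only where it ended up. Learning fails, and his remedy is to let firms see further into the past.

This paper asks whether more places to go can substitute for more observation. I keep the payoffs, let each firm see only the last location, and allow $k$ locations.

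There is a reason to expect that this will not help. For society to learn, some location must become strong evidence of state 1. But a firm that favors state 1 has to stay where it is. Every firm that enters a new location considers state 0 at least as likely as state 1.

The way around this is a comparison between those who enter and those who leave. Take three locations and call one the hub. Let movers choose the hub only when they are nearly indifferent about moving. Firms that leave the hub are, on average, more pessimistic than these entrants. Such turnover raises the probability of the hub in state 1 relative to state 0, and can make the hub almost conclusive evidence of state 1.

The results are as follows.

1. With two locations, no strategy profile achieves learning, for any signal structure (Proposition 4.1).
2. With four or more, a learning equilibrium exists exactly when signals can be arbitrarily strong in favor of state 0 (Proposition 4.2). Signals in favor of state 1 may be uniformly weak.
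3. With three, a learning equilibrium exists when private beliefs have a positive continuous density. It fails to exist for some signal structure that would work with four (Proposition 4.3).
4. With three or more and full-support signals, learning does not depend on exact indifference. It occurs in every equilibrium for an open set of nearby payoffs (Proposition 4.4).
5. With uniform private beliefs, agent $n$ errs with probability at least $1/(4n)$ in any equilibrium, even if everyone sees the whole history. With five locations and one observation, equilibria come asymptotically within any factor $1+\varepsilon$ of this bound (Proposition 4.5). With two locations, the error is asymptotically at least $1/(2n)$ even under complete observability.

Section 2 discusses earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 concludes. The perturbed payoffs are in Appendix A and the proofs are in Appendix B.

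## 2 Related Literature

The closest paper is Bandyopadhyay (2013), whose strong externality with symmetric payoffs (SES) and one-predecessor network (N1) I use. He has two actions. For uniform private beliefs, he shows that learning fails under N1 and occurs when agents see two predecessors (N2). Proposition 4.1 is a simple extension of his negative result.

Sequential social learning begins with Banerjee (1992) and Bikhchandani et al. (1992). In the binary model without externalities, learning from the full history or from the immediate predecessor requires beliefs that are unbounded in both directions (Smith and Sørensen, 2000; Acemoglu et al., 2011). Kartik et al. (2024) characterize learning in every equilibrium for general states and actions, and Zhao (2026) treats garbled histories. Both exclude direct payoff externalities. The potential functions below are relatives of the improvement principle of Banerjee and Fudenberg (2004) and Acemoglu et al. (2011), although here the quantity that improves is not anyone's payoff.

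Eyster et al. (2014) study congestion costs when the history of actions is observed. Lee (1993) obtains learning from rich action sets in which optimal actions respond finely to beliefs. In my model the action set is finite and all agents who favor state 1 behave alike.

The location also serves as a finite memory. Cover (1969), Koplowitz (1975) and Drakopoulos et al. (2013) design finite-memory rules that learn from bounded signals. I borrow from Cover the idea of using memory to test for a run of favorable signals. Those rules need not be best responses, and Drakopoulos et al. show that, with bounded signals, no equilibrium of their binary-action game achieves learning. Here every step must be a best response, so only agents who weakly favor state 0 can change the memory.

## 3 The Model

The state $\theta\in\{0,1\}$ has a uniform prior. Write $P_\theta$ and $E_\theta$ for probability and expectation given $\theta$. There are finitely many locations $1,\dots,k$, with $k\ge2$. The initial location $a_0$ is independent of $\theta$ and may be deterministic. Agent $n\ge1$ knows $n$, observes $a_{n-1}$ and a private signal, and chooses a location $a_n$.

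### 3.1 Payoffs and Externality

Agent $n$ *stays* if $a_n=a_{n-1}$ and *moves* otherwise. Under SES she earns 1 if she stays in state 1 or moves in state 0, and earns 0 otherwise. Payoffs are SES unless stated otherwise.

### 3.2 Signal Structure and Private Beliefs

Given $\theta$, signals are independent draws from $F_\theta$, and are independent of $a_0$. The measures $F_0$ and $F_1$ are distinct and mutually absolutely continuous. Let $L=dF_1/dF_0\in(0,\infty)$, so that the private belief is $p=L/(1+L)$. Define
$$h(z)=P_0(L<z),\qquad H(z)=E_0(z-L)^+=\int_0^z h(s)\,ds .$$

**Definition 3.1.** Private beliefs are *unbounded toward state 0* if $h(z)>0$ for all $z>0$. They have *full support* if $L$ falls in every nonempty open subinterval of $(0,\infty)$ with positive probability.

The leading example is that of Bandyopadhyay (2013), where $p$ has distribution functions $G_0(p)=2p-p^2$ and $G_1(p)=p^2$. I call these *uniform private beliefs*, since $p$ is unconditionally uniform. Equivalently,
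$$P_0(L\ge z)=\frac1{(1+z)^2},\qquad P_1(L<z)=\frac{z^2}{(1+z)^2}. \tag{1}$$

### 3.3 Equilibrium and Learning

Equilibrium means Perfect Bayesian Equilibrium, with mixing allowed. Payoffs do not depend on successors, so any recursively chosen sequence of best responses is an equilibrium.

Let $m_n^\theta(i)=P_\theta(a_n=i)$. I call this the *state-$\theta$ mass* of location $i$ at date $n$, and use the same term for the $P_\theta$-probability of any event. The two masses of a location are either both zero or both positive. In the second case its *odds* are $\ell=m_n^1(i)/m_n^0(i)$.

An agent who observes a location with odds $\ell$ has posterior odds $r=\ell L$. She stays if $r>1$, moves to any other location if $r<1$, and may do either if $r=1$. For any event $B$ determined by her information and randomization, Bayes' rule gives
$$P_1(B)=E_0[r\,\mathbf 1_B]. \tag{2}$$

**Definition 3.2.** Let $e_n$ be the probability that $a_n$ is not optimal given $\theta$ and $a_{n-1}$. There is *social learning* if $e_n\to0$.

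Let $O_n=\sum_i\min\{m_n^0(i),m_n^1(i)\}$ be the overlap of the two distributions of $a_n$.

**Lemma 3.1.** *Under any strategy profile,*
$$e_{n+1}\ge\tfrac12\sum_iE_0\min\{m_n^0(i),\,m_n^1(i)L\}, \tag{3}$$
*with equality in equilibrium. Hence social learning implies $O_n\to0$. Conversely, $O_n\to0$ implies social learning in equilibrium, and this holds for any payoff function of $(\theta,a_{n-1},a_n)$.*

**Proof.** In Appendix B.

## 4 Learning and the Number of Locations

### 4.1 Two Locations

**Proposition 4.1.** *If $k=2$, no strategy profile achieves social learning, whatever the signal structure.*

**Proof.** In Appendix B.

Correct behavior keeps the location fixed in state 1 and alternates it in state 0. With two locations, these patterns coincide at every other date. The conclusion also holds for all payoffs near SES, since they have the same optimal action in each state.

### 4.2 Four or More Locations

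**Proposition 4.2.** *Let $k\ge4$. An equilibrium with social learning exists if and only if private beliefs are unbounded toward state 0. The condition is necessary for every $k$.*

**Proof.** In Appendix B.

One location serves as the hub. Strong signals for state 0 ensure that society eventually leaves the hub when it is there by mistake. Strong signals for state 1 are not needed, because movers can record a run of mildly favorable signals in their choices among the other locations. This produces nearly indifferent agents, who are sent to the hub.

The proposition cannot hold for every equilibrium. If $a_0$ is uniform, all agents with $r<1$ move to a uniformly chosen other location, and all others stay, then locations never carry information.

### 4.3 Three Locations

**Proposition 4.3.** *Let $k=3$.*

*(a) If $L$ has a positive continuous density on $(0,\infty)$ under $P_0$, some equilibrium achieves social learning.*

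*(b) There is an atomless signal structure, unbounded toward state 0, for which no equilibrium achieves social learning.*

**Proof.** In Appendix B.

Part (a) covers Gaussian signals and uniform private beliefs. Part (b) shows that four is the smallest number for which Proposition 4.2 is true. With three locations, a mover outside the hub who does not enter it has only one place to go. In the example, sending nearly indifferent agents to the hub forces others to stay put, where their information is lost by pooling with the bulk of the movers.

### 4.4 Example

For uniform private beliefs and $k\ge3$, a stationary pure rule is enough. An agent stays if her posterior belief is at least $1/2$. If she is outside the hub and her belief is in $[2/5,1/2)$, she enters the hub. Any other mover takes the lowest-numbered available location other than the hub.

By (1), the stayers and the movers from a location with odds $\ell$ have pooled odds
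$$\ell+2\qquad\text{and}\qquad \frac{\ell}{2\ell+1}<\frac12, \tag{4}$$
respectively. Entrants to the hub have odds at least $2/3$. Let $x$ and $y$ be the hub's masses in states 0 and 1. At each date, $y-\frac35x$ rises by at least $1/15$ of the state-0 mass that enters or leaves the hub. It is bounded, so these flows vanish. As in the last paragraph of the proof of Proposition 4.4, this forces $O_n\to0$.

### 4.5 Perturbed Payoffs

Let $u^\theta(i,j)$ be the payoff from choosing $j$ after $i$ in state $\theta$, so that a payoff function is a point of $\mathbb R^{2k^2}$.

**Proposition 4.4.** *Let $k\ge3$. There is an open set $\mathcal U$ of payoff functions, whose closure contains SES, such that every equilibrium achieves social learning whenever $u\in\mathcal U$ and private beliefs have full support.*

**Proof.** In Appendix B.

The set $\mathcal U$ is described in Appendix A. It depends neither on the date nor on the signal distribution. With a third location, therefore, arbitrarily small fixed changes in payoffs can guarantee learning.

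### 4.6 Speed of Learning

**Proposition 4.5.** *Suppose private beliefs are uniform.*

*(a) For every $k$ and every equilibrium, $e_n\ge 1/(4n)$. This remains true if agents observe all past locations.*

*(b) If $k=2$ and agents observe all past locations, then $e_n\ge(2n-1)/(4n^2)$ in equilibrium.*

*(c) If $k\ge5$ and agents observe only the last location, then*
$$\inf_{\text{equilibria}}\ \limsup_{n\to\infty}\ n\,e_n=\frac14 .$$

**Proof.** In Appendix B.

Parts (a) and (b) follow from the familiar linear growth of odds along a herd when signals have fat tails; see Chamley (2004) and Hann-Caruthers et al. (2018). The new part is (c). For comparison, the recursion in Bandyopadhyay (2013) for two locations under N2 simplifies to $e_{n+1}=e_n-e_n^2$, so that $ne_n\to1$.

## 5 Conclusion

When the state determines whether agents seek or avoid their predecessor, the number of locations decides whether one observation can be enough. Two locations never permit learning. Four permit it in some equilibrium whenever any finite number does.

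Two questions remain open. I have not characterized the signal structures for which three locations suffice, and I have not found the best error constant for three or four locations under uniform private beliefs.

## Appendix A

Let $k\ge3$, let location 1 be the hub, and fix $\varepsilon\in(0,1/12)$. Define $u_\varepsilon$ by changing the following entries of SES:
$$u^1(1,1)=1+4\varepsilon,\qquad u^1(i,1)=\varepsilon,\quad u^0(i,1)=1-\varepsilon(1-\varepsilon)\quad(i\ne1).$$
The first change is the asymmetric bonus called SEA in Bandyopadhyay (2013).

At posterior odds $r$, expected payoffs are proportional to $u^0+ru^1$. At the hub, staying yields $(1+4\varepsilon)r$ and moving yields 1. Elsewhere, staying yields $r$, entering the hub yields $1+\varepsilon(r-1+\varepsilon)$, and any other move yields 1. Hence:

- **(A1)** At the hub, staying is uniquely optimal for $r\in[1-3\varepsilon,\infty]$ and is not optimal for $r\in[0,1/2]$.
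- **(A2)** Elsewhere, entering the hub is uniquely optimal for $r\in[1-\varepsilon/2,1]$ and is not optimal for $r\in[0,1-2\varepsilon]$.

These are strict inequalities on compact sets of posterior beliefs. They therefore hold on an open neighborhood $\mathcal U_\varepsilon$ of $u_\varepsilon$. Let $\mathcal U=\bigcup_\varepsilon\mathcal U_\varepsilon$.

## Appendix B

**Proof of Lemma 3.1.** Staying or moving amounts to a guess of $\theta$. The right side of (3) is the least error probability of a guess based on $a_n$ and one signal, and a best response attains it. It is at least $\frac12E_0[\min\{1,L\}]\,O_n$.

For the converse, agent $n+1$ can guess $\theta$ from $a_n$ alone with error $O_n/2$ and act on that guess. Her equilibrium expected loss relative to full information thus tends to zero. The loss takes finitely many values, so it is zero with probability tending to one. ∎

**Proof of Proposition 4.1.** Let $x_n=m_n^0(1)$ and $y_n=m_n^1(1)$, so that $O_n=1-|y_n-x_n|$. Learning implies $y_{n+1}=y_n+o(1)$ and $x_{n+1}=1-x_n+o(1)$. Since $|y-x|+|y+x-1|\le1$ on $[0,1]^2$, we get $O_n+O_{n+1}\ge1-o(1)$. This contradicts Lemma 3.1. ∎

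**Preliminaries for the constructions.** Choose a location with positive initial probability, label it 1, and call it the hub. Write $(x,y)$ for its masses in states 0 and 1, $z=x/y$ for its inverse odds, and $\Psi=y-x$. Then $O_n\le x+(1-y)=1-\Psi$.

A location is *closed* at a date if nobody moves into it and indifferent agents who observe it stay. This describes a choice among best responses and does not restrict the action set. When the hub is closed, its leavers are those with $L<z$. Since $P_1(L<z)=zh(z)-H(z)$, its new masses are
$$x'=x(1-h(z)),\qquad y'=y(1-zh(z)+H(z)).$$
For $z\le1$ it follows that
$$\Psi'=\Psi+yH(z),\qquad z'\le \frac{z(1-h(z))}{1-h(z)+H(z)}\le\frac{z}{1+H(z)}. \tag{5}$$
The same formulas apply to any closed location. If beliefs are unbounded toward state 0, keeping it closed drives $z$ to zero.

Say that the *supply property* holds if, for each $\delta\in(0,1)$, there are $T\in\mathbb N$ and $c>0$ for which the following is true. Suppose that $x\le1/4$ and $y\le1-\delta$ at some date, and let $w\in(0,1/2]$. Then the next $T-1$ agents have best responses that keep the hub closed and ensure that, for the agent after them,
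$$P_0\big(\text{she observes a location other than the hub and } 1-w\le r\le1\big)\ge cw. \tag{6}$$

**Lemma B.1.** *If beliefs are unbounded toward state 0 and the supply property holds with $k\ge3$, there is an equilibrium in which $\Psi\to1$.*

**Proof.** First, for every $C>0$ there are arbitrarily small $\zeta>0$ with
$$H(\zeta)\ge C\zeta^2h(\zeta)^2. \tag{7}$$
Otherwise $(\sqrt H)'=h/(2\sqrt H)\ge1/(2\sqrt C\,z)$ for almost all small $z$. Integrating down to zero would contradict the boundedness of $\sqrt H$ there.

The equilibrium proceeds in stages $j=1,2,\dots$. In stage $j$, put $\delta=2^{-j}$ and take $T,c$ from the supply property. Choose $\zeta\le\min\{\delta,1/4,c/4\}$ satisfying (7) with $C=8T^2/c$. Close the hub for at least one date, and until $z\le\zeta$. Then play rounds of $T$ dates, starting a new round whenever $y\le1-\delta$ and ending the stage otherwise.

*A round.* Let $(\bar x,\bar y)$ be the masses that the hub would have after $T$ closed dates. Put $D=\zeta\bar y-\bar x\in(0,\zeta]$, and apply the supply property with $w=2D/c$. The last agent of the round enters the hub with probability $\xi$ on the event in (6), which is a best response. Otherwise she behaves as if the hub were closed.

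By (2), the entering masses $(f,g)$ satisfy $(1-w)f\le g\le f$, so $f-\zeta g\ge f/2$. At $\xi=1$ this is at least $cw/2=D$. Choose $\xi$ so that $f-\zeta g=D$. The round then ends with $z=\zeta$. Moreover $f\le2D$, so entry lowers $\Psi$ by
$$f-g\le wf\le4D^2/c .$$

*Progress.* In the first round of the stage, this loss is at most $4\zeta^2/c\le\zeta$. Each later round starts with $x=\zeta y$. At each of its dates the hub loses state-0 mass at most $xh(\zeta)$, and $\bar y\le y$. Hence $D\le Ty\zeta h(\zeta)$, and by (7) the loss from entry is at most $yH(\zeta)/2$. By (5), departures at the first date of the round raise $\Psi$ by $yH(\zeta)$, and later departures also raise it.

Each round after the first therefore multiplies $\Psi=(1-\zeta)y>0$ by at least $1+H(\zeta)/2$. Since $\Psi\le1$, the stage ends after finitely many rounds. At its end, $\Psi\ge(1-\zeta)(1-\delta)\ge1-2\delta$. During a stage, $\Psi$ never falls more than $\zeta$ below its initial value. So $\Psi\ge1-3\cdot2^{-j}$ throughout stage $j+1$. ∎

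**Lemma B.2.** *If $k\ge4$ and beliefs are unbounded toward state 0, the supply property holds.*

**Proof.** Choose $t>1$ with $\pi=P_1(L\ge t)>0$, and put $c_1=h(1/(2k))/(2k)>0$. Choose $0<\lambda_1<\lambda_2\le c_1$ with $P_0(\lambda_1\le L\le\lambda_2)>0$.

The interval $[\lambda_1,\lambda_2]$ is covered by at most $(1+\log(\lambda_2/\lambda_1))/w$ intervals of the form $[(1-w)\lambda,\lambda]$ with $\lambda\in[\lambda_1,\lambda_2]$. So there is $c_2>0$, independent of $w$, such that one of them satisfies
$$P_0((1-w)\lambda\le L\le\lambda)\ge c_2w. \tag{8}$$
It suffices to create a location outside the hub with inverse odds exactly $\lambda$ and with mass bounded below.

At each date I control entry into the hub and into one other location. Movers whose destination is not specified go anywhere other than these two and the location they observed. This is possible because $k\ge4$.

Start by tracking a location $Y\ne1$ with state-1 mass at least $\delta/k$. Its odds are at least $\delta/k$.

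*Step 1: raising the odds to one.* Let $Y$ have odds $\ell$. Split the agents who observe $Y$ and have $L\ge t$ into those with $r\ge1$ and those with $r<1$. If the first group has at least half of their state-1 mass, close $Y$. Otherwise send the second group to a location $Y'\notin\{1,Y\}$ that nobody else enters, and track $Y'$ instead.

Stayers always have $r\ge1$. By (2), in either case the tracked location has new odds at least $\min\{1,t\ell\}$. Its state-1 mass is at least $\pi/2$ times the previous one. Repeat this $R$ times, where $t^R\delta/k\ge1$.

*Step 2: raising the odds further.* Close the tracked location, again called $Y$, for $R'$ dates, where $(1+H(\lambda_1))^{-R'}\le\lambda_1$. By (5) its inverse odds are then at most $\lambda_1$. At each date it keeps at least a fraction $\pi$ of its state-1 mass.

*Step 3: tuning the odds.* The hub and $Y$ each have state-0 mass at most $1/4$. So a third location $X$ has state-0 mass at least $1/(2k)$, and hence odds at most $2k$. The agents who observe $X$ and have $r<1$ have state-0 mass at least $c_1$. Send each of them to $Y$ with probability $\xi$, and otherwise treat $Y$ as closed.

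At $\xi=0$ the new inverse odds of $Y$ are at most $\lambda_1\le\lambda$. At $\xi=1$ they are at least $c_1\ge\lambda$. By continuity, some $\xi$ makes them exactly $\lambda$.

The state-0 mass of $Y$ is now at least $\lambda_1(\delta/k)(\pi/2)^{R+R'+1}$, and an agent who observes $Y$ has $r=L/\lambda$. Thus (8) gives (6), with $T=R+R'+2$. ∎

**Proof of Proposition 4.2.** Sufficiency follows from Lemmas B.1, B.2 and 3.1.

For necessity, suppose that $L\ge l$ almost surely for some $l\in(0,1)$, and that an equilibrium achieves learning. Choose $N$ with $O_n<l/k$ for all $n\ge N$, and a location $i$ with $m_N^1(i)\ge1/k$. Then $m_N^0(i)\le O_N<l/k$. The odds of $i$ exceed $1/l$, so nobody leaves it and neither of its masses falls. By induction the same is true at every later date. Hence $O_n\ge m_N^0(i)>0$ for all $n\ge N$, a contradiction. ∎

**Proof of Proposition 4.3(a).** By Lemma B.1 it is enough to verify the supply property, which I do with $T=2$. Label the two locations outside the hub $X$ and $Y$, so that $Y$ has state-1 mass at least $\delta/2$. Close the hub for one date.

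Agents who observe $Y$ and have $L>2/\delta$ stay. So the new state-1 mass of $Y$ is at least $(\delta/2)P_1(L>2/\delta)$. If $Y$ had state-0 mass at least $1/4$, its new state-0 mass is at least $P_0(L>2/\delta)/4$. Otherwise $X$ had state-0 mass at least $1/2$ and odds at most 2, and its movers bring state-0 mass at least $h(1/2)/2$ to $Y$.

Both new masses of $Y$ are thus at least some $c'>0$ that depends only on $\delta$ and the signal structure. Its inverse odds $v$ lie in $[c',1/c']$. The density of $L$ has a positive minimum $d$ on $[c'/2,1/c']$, so $P_0((1-w)v\le L\le v)\ge dc'w$. This gives (6). ∎

**Proof of Proposition 4.3(b).** Under $P_0$, let $L$ have an atomless distribution on $(0,2)$ with mean 1 such that, for all $s$ in some interval $(0,2s_0]$,
$$P_0(L<s)=\exp(-e^{1/s}),\qquad P_0(L>2-s)=\exp(-e^{1/s^2}).$$
Setting $dF_1=L\,dF_0$ defines a signal structure that is unbounded toward state 0. Put $\omega(z)=8ze^{-1/z}$, an increasing function.

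*Step 1: two tail estimates.* For small $s$, $h(s)=s^2e^{-1/s}h'(s)$. Integrating gives, for small $z$,
$$H(z)\le zh(z)\,\omega(z)/8. \tag{9}$$
Next, write $\omega=\omega(z)$ and $Q=P_0((1-\omega)v\le L\le v)$. I claim that for all small $z$ and all $v>0$,
$$\omega Q\le \omega zh(z)/4+P_0(L>v). \tag{10}$$
This is immediate if $Q\le zh(z)/4$. It also holds if $v\le2-s_0$, because then $P_0(L>v)\ge\omega$ for small $z$.

In the remaining case put $s=2-(1-\omega)v$ and $U(s)=e^{1/s^2}$. Since $Q>0$, we have $0<s\le2s_0$ and $v\le3$. From $e^{-U(s)}\ge Q>zh(z)/4$ we get $U(s)\le2e^{1/z}$, and hence $s\ge\sqrt{z/2}$.

Since $\omega/s^3\to0$, for small $z$ every $\tau\in[s-3\omega,s]$ is positive and satisfies $\tau^{-2}\le s^{-2}+1$. Thus $|U'(\tau)|=2U(\tau)/\tau^3\le Ce^{1/z}z^{-3/2}$ for an absolute constant $C$. It follows that $U(s-3\omega)-U(s)\le24Cz^{-1/2}$. As $2-v\ge s-3\omega$, for small $z$ we obtain
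$$P_0(L>v)\ge e^{-U(s-3\omega)}\ge Q\,e^{-24C/\sqrt z}\ge\omega Q .$$
This proves (10).

*Step 2: a hub must emerge.* Suppose an equilibrium achieves learning. Since $P_0(a_{n+1}=a_n)\to0$, each of the three numbers $m_n^0(i)+m_{n+1}^0(i)$ is at most $1+o(1)$. They sum to 2, so for large $n$ at least two of them exceed $1/3$.

At those two locations $m_n^1(i)=o(1)$, because $O_n\to0$ and $m_{n+1}^1-m_n^1\to0$. So one location has state-1 mass $1-o(1)$, and its identity is eventually constant. Call it the hub. Its masses satisfy $y_n\to1$, $x_n\to0$ and, eventually, $x_n>0$.

*Step 3: a potential for the hub.* Let $\Omega(z)=\int_0^z\omega(s)\,ds$ and
$$\Phi(x,y)=y-x+y\,\Omega(x/y).$$
This function is convex because $\Omega$ is. With $z=x/y$, its partial derivatives satisfy $\Phi_x=-1+\omega(z)$ and $1-z\omega(z)\le\Phi_y\le1$.

Let $(\bar x_n,\bar y_n)$ be the masses of the event that both $a_n$ and $a_{n+1}$ are the hub, and put $\Phi_n=\Phi(\bar x_n,\bar y_n)$. Write
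$$(x_{n+1},y_{n+1})=(\bar x_n,\bar y_n)+(f,g),\qquad(\bar x_{n+1},\bar y_{n+1})=(x_{n+1},y_{n+1})-(f',g').$$
From here on, $z=x_{n+1}/y_{n+1}$, $\bar z=\bar x_{n+1}/\bar y_{n+1}$ and $\omega=\omega(z)$. Apply $\Phi(B)-\Phi(A)\le\nabla\Phi(B)\cdot(B-A)$ to each of the two changes, and use $g'\le f'$:
$$\Phi_{n+1}-\Phi_n\le[g-(1-\omega)f]+[f'-g'-\omega(\bar z)(1-\bar z)f'].$$
Here $f'=y_{n+1}zh(z)$, and $f'-g'=y_{n+1}H(z)\le\omega f'/8$ by (9). Also $z(1-h(z))\le\bar z\le z$ and $h(z)/z\to0$, so $\omega(\bar z)/\omega\to1$. For large $n$ the second bracket is therefore at most $-\omega f'/2$, and
$$\Phi_{n+1}-\Phi_n\le g-(1-\omega)f-\omega zh(z)/4. \tag{11}$$

*Step 4: the other two locations.* Fix a large $N$. Label these locations $X_n,Y_n$ for $n\ge N$, with $m_N^0(X_N)\ge1/3$ and $X_{n+1}=Y_n$. Define
$$W_n=1-\Phi_n+m_n^1(X_n).$$
Then $W_n\to0$ under either labeling. Also $W_n\ge\bar x_n(1-\omega(\bar x_n/\bar y_n))>0$ for large $n$. Take $N$ so large that, for all $n\ge N$, (10) and (11) apply, $0<W_n\le1/24$, $\omega\le1/4$ and $1-y_n\le1/64$.

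Suppose $m_n^0(X_n)\ge1/4$. Split $(f,g)$ by origin into $(f_X,g_X)$ and $(f_Y,g_Y)$. Since $L<2$, agents who observe $X_n$ have $r\le8(1-y_n)\le1/8$. They all move, and $g_X\le f_X/8$.

Let $\sigma$ be the state-1 mass of the stayers at $Y_n$, and let $v$ be the inverse odds of $Y_n$. By (2), $\sigma\ge m_n^0(Y_n)P_0(L>v)$. Entrants to the hub have $r\le1$, so (2) and (10) give
$$g_Y-(1-\omega)f_Y\le m_n^0(Y_n)\,\omega Q\le\omega zh(z)/4+\sigma .$$
If $Y_n$ has zero mass, the resulting bound is trivial.

The location $X_{n+1}$ receives the stayers at $Y_n$ and all movers from $X_n$ who do not enter the hub. Hence
$$m_{n+1}^1(X_{n+1})\ge m_n^1(X_n)-g_X+\sigma,\qquad m_{n+1}^0(X_{n+1})\ge m_n^0(X_n)-f_X .$$
Combining these bounds with (11),
$$W_{n+1}-W_n\ge(1-\omega)f_X-2g_X\ge f_X/2 .$$
As long as the supposition has held since date $N$, the total of the flows $f_X$ is thus at most $2/24$. The state-0 mass of $X_{n+1}$ is then at least $1/3-1/12=1/4$. By induction the supposition holds forever. So $W_n$ is positive and nondecreasing, which contradicts $W_n\to0$. ∎

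**Proof of Proposition 4.4.** Take $u\in\mathcal U_\varepsilon$ and any equilibrium. Let $(x_n,y_n)$ be the masses of location 1. Let $f_n$ and $f_n'$ be the state-0 masses that enter and leave it at date $n+1$. By (A1) and (A2), entrants have $r\ge1-2\varepsilon$ and leavers have $r\le1-3\varepsilon$. With $\lambda=1-5\varepsilon/2$, equation (2) gives
$$(y_{n+1}-\lambda x_{n+1})-(y_n-\lambda x_n)\ge\tfrac\varepsilon2(f_n+f_n').$$
The sequence $y_n-\lambda x_n$ is bounded, so $f_n,f_n'\to0$.

Fix $\delta\in(0,1)$. If $x_n\ge\delta$, the hub's odds are at most $1/\delta$, so $f_n'\ge\delta h(\delta/2)>0$. If both masses of some other location are at least $\delta$, its odds lie in $[\delta,1/\delta]$, so
$$f_n\ge\delta\inf_{\ell\in[\delta,1/\delta]}P_0(1-\varepsilon/2<\ell L<1).$$
The infimum is positive, because the probability is positive by full support and is lower semicontinuous in $\ell$. Both possibilities are therefore excluded for large $n$. Thus $O_n\to0$, and Lemma 3.1 applies. ∎

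**Proof of Proposition 4.5(a) and (b).** By (1) and (3), an observation with state-1 mass $m$ and odds $\ell$ contributes
$$\frac{m}{2(1+\ell)} \tag{12}$$
to the error. This holds whether the observation is a location or a whole history.

By (4), staying adds 2 to the odds. Any group of movers has odds at most 1, and pooling groups averages their odds. So every observation of agent $n$ has odds at most $2n-1$. Summing (12) gives (a).

With $k=2$ and the whole history observed, (4) shows that moving adds 2 to the inverse odds. Thus agent $n$ faces odds in $[1/(2n-1),\,2n-1]$. Her error probability conditional on the history is $\ell/(1+\ell)^2$, which gives (b). ∎

**Proof of Proposition 4.5(c).** Fix $0<\eta<\min\{1/576,1/(9k)\}$ and put $K=24\sqrt\eta<1$. By (a), it suffices to construct an equilibrium with $\limsup ne_n\le1/4+3K/4$.

*Step 1: two hubs.* Follow Lemma B.1 until a date $N$ at which $\Psi\ge1-\eta$, and then close location 1 forever. From then on, its state-0 mass and the total state-1 mass outside it are both at most $\eta$. Its odds at date $n$ are at least $2(n-N)+1$. By (12), it contributes at most $1/(4(n-N+1))$ to $e_{n+1}$. By (1), the state-1 mass that leaves it at date $n+1$ is at most $n^{-2}$ for $n\ge2N$.

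Location 2 now serves as a second hub. Only agents who observe one of $3,\dots,k$ and have $r\in[3/4,1]$ will enter it. Let $\alpha_n$ be the total state-1 mass of $3,\dots,k$, and put
$$\beta_n=m_n^0(2),\qquad V_n=\alpha_n+\tfrac23\beta_n .$$
Locations $2,\dots,k$ contribute at most $(\alpha_n+\beta_n)/2\le\frac34V_n$ to $e_{n+1}$. It remains to arrange that $\limsup nV_n\le K$.

Let $f_n$ and $f_n'$ be the state-0 masses that enter and leave location 2 at date $n+1$. By (4), leavers have pooled odds below $1/2$. Also $h(z)\ge z/(1+z)$, and the inverse odds of location 2 are at least $\beta_n/\eta$. For $n\ge2N$ we therefore have
$$V_{n+1}\le V_n+n^{-2}-\frac{f_n}{12}-\frac{f_n'}6,\qquad f_n'\ge\frac{\beta_n^2}{\eta+\beta_n}. \tag{13}$$
In particular $\sum f_n'<\infty$, so $\beta_n\to0$.

*Step 2: feeding the second hub.* From a sufficiently late date, divide time into rounds. A round starting at date $n$ has length $T=\lceil(\log n)^2\rceil$. Nobody enters location 2 except through the following procedure, which is run once in each round with $\alpha_n\ge K/(2n)$. It controls entry into locations 1, 2 and one other. Since $k\ge5$, all remaining movers have somewhere to go.

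Track a location among $3,\dots,k$ with state-1 mass, and hence odds, at least $\alpha_n/k$. While its odds are below $1/9$, all its observers with $1\le L\le9$ are movers. Send them to another of these locations, which nobody else enters, and track that one. By (1), the event $1\le L\le9$ has probability $0.56$ in state 1 and $0.24$ in state 0. Each step therefore multiplies the tracked state-1 mass by at least $1/2$ and the odds by at least $7/3$.

After at most $1+\log(k/\alpha_n)/\log(7/3)$ steps, the tracked location $Y$ has odds at least $1/9$. At the next date, its stayers have odds above 1 and retain at least a fraction $P_1(L>9)=0.19$ of its state-1 mass.

The state-0 mass of $Y$ is at most $9\eta<1/k$. So some location $X\notin\{1,Y\}$ has state-0 mass at least $1/k$ and odds at most $k\eta<1$. Its movers have state-0 mass at least $3/(4k)>\eta$, so sending them all to $Y$ would bring the odds of $Y$ below 1. Send them there with the probability that makes the odds exactly 1, and admit nobody else. At the following date, observers of $Y$ with $3/4\le L<1$ enter location 2.

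This takes $O(\log n)$ dates and so fits in the round. It delivers state-0 mass at least $c\,\alpha_n^{1+\rho}$, where $\rho=\log2/\log(7/3)<1$ and $c>0$ depends only on $k$.

*Step 3: contraction.* I claim that for a sufficiently late round,
$$V_n\ge K/n\quad\Longrightarrow\quad V_{n+T}\le(1-2T/n)V_n. \tag{14}$$
The source terms in (13) total at most $T/n^2\le TV_n/(Kn)$ over the round. So it is enough that the terms $f/12+f'/6$ total at least $(2+1/K)TV_n/n$. There are three cases.

- If $\alpha_n\ge V_n/2$, the procedure is run and delivers at least $c(V_n/2)(K/(2n))^\rho$. This suffices because $Tn^{\rho-1}\to0$.
- If $\alpha_n<V_n/2$, then $\beta_n>3V_n/4$. If the total state-0 outflow from location 2 in the round is at least $\beta_n/2$, this suffices because $T/n\to0$.
- Otherwise the state-0 mass of location 2 stays in $[V_n/4,\eta]$ throughout the round. By (13), each date has $f'\ge V_n^2/(32\eta)\ge KV_n/(32\eta n)$. Since $K^2=576\eta$, the terms $f'/6$ total at least $(3/K)TV_n/n$. This suffices because $K<1$.

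By (14), a round that starts with $nV_n\ge K$ multiplies $nV_n$ by at most $1-T/n$. The sum of $T/n$ over rounds diverges, so $nV_n<K$ at the start of infinitely many rounds. Moreover, (13) gives $n'V_{n'}\le(1+T/n)(nV_n+T/n)$ for every $n'\in[n,n+T]$. Together these facts give $\limsup nV_n\le K$. Letting $\eta\to0$ completes the proof. ∎
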